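# A Short Proof of Homotopy Coverage for Global Tensor Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coumar, Le and Kingston bound the probability that the layered graph of Global Tensor Motion Planning (GTMP) covers the homotopy class of a $\delta$-clear path. Their theorem assumes that the layers can sample near the path, that the local planner has a success profile and stays in a query ellipsoid, and that edges are short relative to $\delta$. We give a simpler proof that does without their tube lemma. We bend the reference path through the samples and observe that the query ellipsoids along it are convex and free of obstacles. This yields the same bound under a weaker clearance condition, which divides the required number of edges per chain by three, up to rounding. For black-box planners the new condition is sharp, apart from the case of equality. Under the same assumptions, we also give an explicit bound for covering all $\delta$-clear classes of bounded length at once.

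## I. Introduction

A planner that is meant to offer alternative routes should find paths in many homotopy classes. GTMP [2] samples configurations in layers and tries to connect all pairs in adjacent layers. Coumar, Le and Kingston [1] let a black-box local planner make these connections. Their main result [1, Thm. 1] bounds from below the probability that the resulting graph contains a path homotopic to a given $\delta$-clear reference.

Their proof has two geometric parts. One builds a detour between consecutive samples, to show that the local planner is likely to succeed. The other is a tube lemma, which identifies the class of the returned path. It synchronizes that path with the reference and bounds their distance at every time, passing through the nearer focus of the query ellipsoid. Straight edges receive a second such estimate.

We replace both parts with one construction: add a piecewise affine displacement to the reference, so that it passes through the samples. Each piece of the bent path certifies that a local query is solvable. The piece also lies in the ellipsoid of that query, as does the planner's answer. If the samples have clearance $\rho$ and the length limit is $\ell<2\rho$, this convex set contains no obstacle, so the answer is homotopic to the piece. The distance from the planner's output to the reference is never estimated.

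Lemma 1 and Theorem 1 below form the whole proof, including the case of straight edges, and they rely on no cited result. The remaining statements are supplements. Theorem 2 quantifies the simultaneous coverage that [1] deduces from an unproved finiteness statement. Corollary 1 treats random restarts, and Proposition 1 shows that the bound can fail when $\ell>2\rho$.

## II. Related Work

The model and the coverage theorem are due to [1], whose proof is the only earlier one we know. Placing balls along a clear path and requiring a sample in each goes back to the roadmap analysis of Kavraki, Kolountzakis and Latombe [3]. We keep that probabilistic step. The completeness analysis of straight-line GTMP [2] already controls a piecewise affine displacement by its values at the nodes.

Our geometric ingredients are also familiar. Elastic bands deform a path within bubbles of free space [4]. Adaptive collision checking certifies a motion by comparing its length with the sum of the clearances at its ends [5]. Informed sampling uses the ellipsoid containing all paths of a given length [6]. We apply the test of [5] to the entire ellipsoid of [6]. Our contribution is to show that this, together with bending the reference, makes the tube lemma unnecessary.

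Roadmaps designed to capture homotopy classes appear in [7], [8]. Nets give feasibility guarantees that are uniform over clear paths [9], [10], and Plaut and Wilkins [11] count homotopy classes by sequences of balls. Our supplements borrow these last two ideas.

## III. Problem Definition

We use the model of [1]. The free space $C_{\rm free}\subseteq\mathbb R^d$ is open, its complement is $C_{\rm coll}$, and $q_0,q_g\in C_{\rm free}$ are the start and goal. A path is *$\delta$-clear* if all its points are at distance at least $\delta$ from $C_{\rm coll}$. We write $B_r(x)$ for an open ball, $\lambda$ for volume, and $\simeq$ for homotopy in $C_{\rm free}$ with fixed endpoints.

### A. Layered Sampling Model

Let $M\ge0$ and $t_m=m/(M+1)$. The outer layers are $V_0=\{q_0\}$ and $V_{M+1}=\{q_g\}$. For $1\le m\le M$, layer $V_m$ has $N$ samples, a sampling region $C_m$, and a probability measure $\pi_m$ on $C_m\cap C_{\rm free}$ with density at least $a_m>0$ there.

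A fair coin decides whether each sample comes from $\pi_m$ or from an arbitrary history-dependent heuristic. The coins and the $\pi_m$ draws are mutually independent and independent of the past.

### B. Generalized GTMP Graph

A call $\mathsf{LP}(x,y;s,\ell)$ to the local planner has budget $s$ and limit $\ell$. If it succeeds, it returns a collision-free path from $x$ to $y$ inside the convex set
$$E(x,y;\ell)=\{z\in\mathbb R^d:\ \|z-x\|+\|z-y\|\le\ell\}.$$
Every path from $x$ to $y$ of length at most $\ell$ also lies in this set.

After sampling, the planner is called on every pair in $V_m\times V_{m+1}$, for $0\le m\le M$. The returned paths are the edges of the graph $G$. A *chain* is a concatenation $\Gamma_0*\cdots*\Gamma_M$ of edges leading from $q_0$ to $q_g$. The graph *covers* the class $[f]$ if some chain is homotopic to $f$.

## IV. Theoretical Analysis

The argument rests on one topological fact. Two paths with the same endpoints in a convex subset of $C_{\rm free}$ are homotopic, by linear interpolation.

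Fix a length bound $L$, radii $0<r<\delta$ and a margin $\varsigma>0$, and put
$$h=\frac{L}{M+1},\qquad \rho=\delta-r,\qquad \ell=h+2r+\varsigma .$$
All calls in $G$ use this limit, which is denoted $\ell_M(r)$ in [1].

A *reference* is a $\delta$-clear path $f:[0,1]\to C_{\rm free}$ from $q_0$ to $q_g$, of constant speed and length at most $L$, with $B_r(f(t_m))\subseteq C_m$ for $1\le m\le M$. We work under either of two conditions, one for general edges and one for straight edges:

- **(G)** Edges lie in their ellipsoids, and $\ell<2\rho$. This inequality is equivalent to $\frac h2+2r+\frac\varsigma2<\delta$.
- **(S)** Edges are straight segments, and $\frac h2+r<\delta$.

The corresponding hypotheses of [1] are $\frac{3h}2+2r+\frac\varsigma2<\delta$ and $h+r<\delta$. They imply (G) and (S), respectively.

**Lemma 1 (Bending the reference).** *Let $f$ be a reference, and let $w_0=q_0$, $w_{M+1}=q_g$ and $w_m\in B_r(f(t_m))$ for $1\le m\le M$.*

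*(a) Each pair $w_m,w_{m+1}$ is joined by a $\rho$-clear path of length at most $\ell-\varsigma$.*

*(b) If paths $\Gamma_m$ from $w_m$ to $w_{m+1}$ satisfy (G) or (S), then $\Gamma_0*\cdots*\Gamma_M\simeq f$.*

*Proof.* Let $u$ be affine on each $[t_m,t_{m+1}]$, with $u(t_m)=w_m-f(t_m)$, and put $g=f+u$. Since $\|u\|\le r$ and $u(0)=u(1)=0$, the paths $f+\sigma u$, $0\le\sigma\le1$, are $\rho$-clear and show that $g\simeq f$. The piece $g_m=g|_{[t_m,t_{m+1}]}$ joins $w_m$ to $w_{m+1}$ and has length at most $h+2r$. This proves (a).

For (b), it suffices to place $g_m$ and $\Gamma_m$ in one convex subset of $C_{\rm free}$. Under (G), both lie in $E(w_m,w_{m+1};\ell)$. This set is free, because the distances from an obstacle point to its foci sum to at least $2\rho>\ell$. Under (S), $g_m$ stays within $h/2+r<\delta$ of $f\big(\frac{t_m+t_{m+1}}2\big)$, so the free $\delta$-ball about that point contains $g_m$ and its chord $\Gamma_m$. ∎

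The planner is subject to the following assumption from [1]. We omit its monotonicity requirement, which we do not need.

**Assumption 1 (Success profile).** There are functions $q_s:(0,\infty)\to[0,1]$, tending pointwise to $1$ as $s\to\infty$, with the following property. If a $\rho$-clear path of length at most $\ell'-\varsigma$ joins $x$ to $y$, then $\mathsf{LP}(x,y;s,\ell')$ succeeds with probability at least $q_s(\ell')$, given the samples and the other calls.

### A. Coverage from One Sampled Graph

**Theorem 1 (Coverage of one class).** *Suppose that Assumption 1 and one of (G), (S) hold. Let $f$ be a reference and put $p_m=\frac12\pi_m(B_r(f(t_m)))$. Then*
$$
\begin{aligned}
\Pr[G\text{ covers }[f]]\ &\ge\ p_{\rm cov}:=q_s(\ell)^{M+1}\prod_{m=1}^M\big(1-(1-p_m)^N\big)\\
&\ge\ 1-\sum_{m=1}^M(1-p_m)^N-(M+1)\big(1-q_s(\ell)\big).
\end{aligned}
$$
*For fixed $M$, both bounds tend to $1$ as $N,s\to\infty$.*

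*Proof.* Layer $m$ has a $\pi_m$ draw in $B_r(f(t_m))$ with probability $1-(1-p_m)^N$, independently over $m$. Condition on samples for which every layer has one, and let $w_m$ be the first. By Lemma 1(a) and Assumption 1, the $M+1$ calls along $q_0,w_1,\dots,w_M,q_g$ all succeed with probability at least $q_s(\ell)^{M+1}$. By Lemma 1(b), they then form a chain in $[f]$.

The second inequality is $\prod_i(1-x_i)\ge1-\sum_i x_i$ for $x_i\in[0,1]$. The limit follows from $q_s(\ell)\to1$ and $p_m\ge\frac12a_m\lambda(B_r)>0$. ∎

The second bound is exactly that of [1, Thm. 1], so that theorem is now proved in full. When $2\delta>4r+\varsigma$, condition (G) asks for $M+1>L/(2\delta-4r-\varsigma)$. The threshold in [1] is three times as large.

To cover all classes together, we choose a bounded number of samples that serve every reference.

**Theorem 2 (Simultaneous coverage).** *Suppose that Assumption 1 and one of (G), (S) hold, and that a reference exists. Put $k=(1+4L/r)^d$ and $b_m=\frac12a_m\lambda(B_{r/2})$. Then $G$ covers the classes of all references at once with probability at least*
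$$1-k\sum_{m=1}^M(1-b_m)^N-(M+1)\,k^2\big(1-q_s(\ell)\big).$$
*For fixed $M$, this tends to $1$ as $N,s\to\infty$.*

*Proof.* Let $S_m=\{f(t_m): f\text{ a reference}\}$. A subset of $S_m$ with pairwise distances at least $r/2$ has at most $k$ points, since the $r/4$-balls about them are disjoint and lie in $B_{L+r/4}(q_0)$. Fix a maximal such subset $Y_m$. By maximality, every ball $B_r(f(t_m))$ contains $B_{r/2}(y)$ for some $y\in Y_m$.

For $y\in Y_m$, the ball $B_{r/2}(y)$ lies in $C_m\cap C_{\rm free}$, so layer $m$ misses it with probability at most $(1-b_m)^N$. Mark the first layer-$m$ sample in each such ball that is hit, and mark $q_0$ and $q_g$. There are at most $(M+1)k^2$ marked pairs in adjacent layers, and the samples determine them. For each marked pair that meets the premise of Assumption 1, the call fails with conditional probability at most $1-q_s(\ell)$.

By the union bound, none of these misses or failures occurs with at least the stated probability. In that event every reference $f$ has marked samples $w_m\in B_r(f(t_m))$. Their calls succeed by Lemma 1(a), and the resulting chain lies in $[f]$ by Lemma 1(b). ∎

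If each $C_m$ contains $B_{L+r}(q_0)\cap C_{\rm free}$, the requirement on the sampling regions is automatic. Theorem 2 then applies to every class with a $\delta$-clear representative of length at most $L$.

### B. Anytime Policy

Anytime-GTMP [1] builds a fresh graph at each stage, with $(M,N,s)$ fixed. The following is the coverage statement behind [1, Thm. 2]. It concerns the graphs themselves, and not the search that extracts their chains.

**Corollary 1 (Random restarts).** *Suppose that Assumption 1 and one of (G), (S) hold at each stage, given the earlier stages, and that $q_s(\ell)>0$. The class of a reference is first covered after at most $1/p_{\rm cov}$ stages in expectation. Almost surely, the classes of all references have been covered after finitely many stages.*

*Proof.* Apply Theorem 1 at each stage, conditionally on the past. The first $n$ stages all miss $[f]$ with probability at most $(1-p_{\rm cov})^n$, and summing over $n\ge0$ bounds the expectation.

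The inequality in (G) implies the one in (S). Hence, by Lemma 1(b), every reference is homotopic to a polygon $q_0,y_1,\dots,y_M,q_g$ with $y_m\in Y_m$. There are thus at most $k^M$ classes of references, and each is covered in finite time almost surely. ∎

### C. Sharpness

Once $\ell>2\rho$, an obstacle can enter a query ellipsoid, and a black-box planner may circle it.

**Proposition 1.** *Let $M\ge2$ and $\ell>2\rho$. For every $N$ and every $\varepsilon\in(0,1)$, there is a planar instance with a reference $f$ such that all $p_m=\frac12$, Assumption 1 holds with $q_s\equiv1$, and $\Pr[G\text{ covers }[f]]\le MN\varepsilon$.*

*Proof.* Take $C_{\rm coll}=\{0\}\subset\mathbb R^2$ and $q_0=q_g=(\delta,0)$. On each $[t_m,t_{m+1}]$, let $f$ run straight to $(\delta+h/2,0)$ and back. Then $f$ is $\delta$-clear, has length $L$, and has winding number $0$ about the origin.

Let $C_m=B_r(q_0)$ and $U=B_r(q_0)\cap B_{\ell/2}(0)$. The open set $U$ is nonempty because $\delta-r<\ell/2$. Let $\pi_m$ mix the uniform measures on $U$ and $C_m$ with weights $1-\varepsilon$ and $\varepsilon$, and let the heuristic sample from $U$. Then $p_m=\frac12$.

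For $x,y\in U$, the origin is interior to $E(x,y;\ell)$. On such a query, let the planner move radially from $x$ to a small circle about the origin, go around it once counterclockwise, return to $x$, and follow $[x,y]$. On any other query whose limit exceeds $\|x-y\|$, let it return $[x,y]$, with a small detour if that segment meets the origin. On the remaining queries it fails. Assumption 1 then holds with $q_s\equiv1$.

With probability at least $1-MN\varepsilon$, all samples lie in $U$. Every chain is then a closed polygon in the free ball $B_r(q_0)$, with at least $M-1$ counterclockwise loops about the origin inserted. Its winding number is positive, so it is not homotopic to $f$. ∎

Choosing $N$ with $M2^{-N}<1$, and then $\varepsilon$ small, violates both bounds of Theorem 1.

## V. Conclusion

The coverage theorem of [1] follows from bending the reference through the samples and noting that a short query between clear points has an obstacle-free ellipsoid. For black-box planners with a success profile, the argument needs only $\ell<2\rho$, and the bound can fail when $\ell>2\rho$. We have not revisited the class-augmented search or the cost-convergence theorem of [1], which are separate results.

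The proof also shows that every query it uses could be solved by a straight segment. A coverage guarantee that profits from a planner's ability to go around obstacles would need some further control over the homotopy class of its output.

## References

[1] S. Coumar, A. T. Le, and Z. Kingston, "Anytime global tensor motion planning," arXiv:2608.25830, 2026.

[2] A. T. Le et al., "Global tensor motion planning," *IEEE Robot. Autom. Lett.*, vol. 10, no. 7, pp. 7302–7309, 2025.

[3] L. E. Kavraki, M. N. Kolountzakis, and J.-C. Latombe, "Analysis of probabilistic roadmaps for path planning," *IEEE Trans. Robot. Autom.*, vol. 14, no. 1, pp. 166–171, 1998.

[4] S. Quinlan and O. Khatib, "Elastic bands: Connecting path planning and control," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1993.

[5] F. Schwarzer, M. Saha, and J.-C. Latombe, "Adaptive dynamic collision checking for single and multiple articulated robots in complex environments," *IEEE Trans. Robot.*, vol. 21, no. 3, 2005.

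[6] J. D. Gammell, T. D. Barfoot, and S. S. Srinivasa, "Informed sampling for asymptotically optimal path planning," *IEEE Trans. Robot.*, vol. 34, no. 4, 2018.

[7] E. Schmitzberger, J.-L. Bouchet, M. Dufaut, D. Wolf, and R. Husson, "Capture of homotopy classes with probabilistic road map," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2002, pp. 2317–2322.

[8] L. Jaillet and T. Siméon, "Path deformation roadmaps: Compact graphs with useful cycles for motion planning," *Int. J. Robot. Res.*, vol. 27, no. 11–12, pp. 1175–1188, 2008.

[9] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via $\epsilon$-nets," arXiv:1909.06363, 2019.

[10] S. Shaw, A. Curtis, L. P. Kaelbling, T. Lozano-Pérez, and N. Roy, "Towards practical finite sample bounds for motion planning in TAMP," arXiv:2407.17394, 2024.

[11] C. Plaut and J. Wilkins, "Discrete homotopies and the fundamental group," arXiv:1205.1137, 2012.
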